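\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Ucal}{\mathcal U}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The weak order of the SGD and stochastic Heun schemes: a proof by finitely many moments, and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient methods are often modeled by a diffusion with small noise. A theorem of Ayadi and Turinici states that Stochastic Gradient Descent (SGD) approximates this diffusion at weak order one, and that their stochastic Heun scheme does so at weak order two. As printed the theorem is false: both claims need a smoothness assumption, and the second can fail even for smooth data. We prove the first claim and determine exactly when the second holds, assuming smoothness only near one curve. An explicit correction of the drift always restores order two. The proof is a Gronwall inequality for the moments of degree at most three. It uses no Kolmogorov equation, no semigroup estimate and no general convergence theorem.
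\end{abstract}

\section{Introduction and related literature}

Stochastic Gradient Descent (SGD) with a small learning rate $h$ follows a gradient flow, up to fluctuations of size $\sqrt h$. Li, Tai and E \cite{lte17} describe these fluctuations by a stochastic differential equation (SDE). Ayadi and Turinici \cite{at} study a two-stage variant of SGD, the stochastic Heun scheme (SH). Their main result \cite[Theorem 1]{at} asserts that, for Lipschitz losses, SGD has weak order $1$ and SH has weak order $2$ with respect to this SDE.

The usual proofs of such results transport the test function along one of the dynamics and bound the derivatives of the outcome. In \cite{at} this step is contained in a theorem quoted from Milstein \cite{milstein}. In \cite{lte19} it is carried out for the SDE, after mollifying the square root of the covariance. The shortest proof we know, given for SGD by Feng, Li and Liu \cite{fll}, carries it out for the discrete semigroup. Leading error terms for SGD are computed in \cite{ap,perko}, following Talay and Tubaro \cite{tt}.

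Here the test function is not transported at all. Every process involved stays near the same deterministic curve, so a few moments determine all smooth observables to the required accuracy, and we compare these moments directly. The idea comes from van Kampen's system-size expansion \cite{vk}. Grima, Thomas and Straube \cite{gts} used that expansion formally to compare a jump process with its diffusion approximation, and truncated moment equations for SGD appear in \cite{sm}. We turn the idea into a short error estimate.

The theorem of \cite{at} cannot be proved as printed, and we depart from it in two ways. First, we state the smoothness that its proof uses. Second, we keep a term of order $h$ that its proof overlooks. This term has well-known relatives: Heun's method selects the Stratonovich integral \cite{rumelin}, and reusing a sample creates a similar drift in sharpness-aware minimization \cite{sam}.

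Section \ref{sec:notations} sets up the problem and section \ref{sec:theory} contains the corrected theorem and its proof. Section \ref{sec:examples} shows that both departures are forced, and ends with a comparison of the proofs.

\section{Notations}\label{sec:notations}

Let $f=\frac1N\sum_{k=1}^N f_k$ be the loss, where $f_k:\R^d\to\R$, and put
\[
b_k=-\nabla f_k,\qquad b=\frac1N\sum_k b_k,\qquad
\Vcal=\frac1N\sum_k(b_k-b)(b_k-b)^T .
\]
Let $(\gamma_n)_{n\ge0}$ be independent and uniform on $\{1,\dots,N\}$. Starting from $X_0=Y_0=x_0\in\R^d$, the SGD and SH schemes are
\begin{align*}
X_{n+1}&=X_n+h\,b_{\gamma_n}(X_n),\\
Y_{n+1}&=Y_n+\frac h2\big[b_{\gamma_n}(Y_n)+b_{\gamma_n}(\tilde Y_{n+1})\big],
\qquad \tilde Y_{n+1}=Y_n+h\,b_{\gamma_n}(Y_n).
\end{align*}
On a fixed interval $[0,T]$ we compare them with the It\^o equation
\begin{equation}\label{eq:sde}
dZ_t=(b+hc)(Z_t)\,dt+\big(h\Vcal(Z_t)\big)^{1/2}dW_t,\qquad Z_0=x_0 .
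\end{equation}
The equation of \cite{at} is the case $c=0$; the vector field $c$ lets us treat the corrected equation at the same time. For each $h$, $Z$ denotes any weak solution of \eqref{eq:sde}. For $p\in\{1,2\}$ our hypotheses are:
\begin{itemize}
\item[(L)] The fields $b_k$ and $c$ are Borel and grow at most linearly.\footnote{Where $f_k$ is not differentiable, any convention for $b_k$ compatible with (L) is allowed. A solution $Z$ exists, for instance, if the fields are also continuous. Uniqueness is not used.}
\item[(S$_p$)] The gradient flow $x'(t)=b(x(t))$, $x(0)=x_0$, has a solution on $[0,T]$ whose trajectory $\Gamma$ lies in an open set $\Ucal$ on which the $b_k$ are $C^{2p}$ and $c$ is $C^2$.
\end{itemize}
The $b_k$ satisfy (L) if the $f_k$ are Lipschitz, as in the statement of \cite{at}, and also if their gradients are Lipschitz, as in its proof. For smooth data satisfying (L), hypothesis (S$_p$) holds with $\Ucal=\R^d$.

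Write $t_n=nh$ and $x_n=x(t_n)$. Let $\Gcal^r$ be the set of Borel functions on $\R^d$ that grow at most polynomially and are $C^r$ on $\Ucal$. A scheme $U_n$ has \emph{weak order $p$} if
\[
\max_{t_n\le T}|\E G(U_n)-\E G(Z_{t_n})|=O(h^p)\quad\text{for every }G\in\Gcal^{2p}.
\]
Throughout, $h\le1$ is small enough and all times lie in $[0,T]$. Constants $C$ and $O(\cdot)$ are deterministic and independent of $h$, $n$ and $t$; they may depend on the data and on the test function. We write $\|\cdot\|_q$ for the $L^q$ norm, $v'$ for the Jacobian of a vector field $v$, and
\[
D_k\psi=\langle b_k,\nabla\psi\rangle,\qquad D\psi=\langle b,\nabla\psi\rangle .
\]
Finally, we fix $r>0$ and $\chi\in C_c^\infty(\Ucal)$ such that $\chi=1$ within distance $r$ of $\Gamma$. Functions with compact support in $\Ucal$ are extended by zero.

\subsection{Comparing moments: the principle}

Over one step, the mean of an observable $\psi$ changes by about $h$ times the mean of $D\psi$. This relation is not closed, since $D\psi$ is a new observable. But the fluctuations have size $\sqrt h$, so replacing $D\psi$ by its Taylor polynomial of degree $2p-1$ at $x_n$ changes its mean by only $O(h^p)$. At this accuracy the moments of degree less than $2p$ obey a closed linear recursion, and Gronwall's inequality applies.

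\section{Theoretical results}\label{sec:theory}

\subsection{The weak order of the two schemes}

On $\Ucal$, define the vector field
\[
\kappa=\tfrac14\nabla\tr\Vcal .
\]

\begin{theorem}[Weak error of SGD and SH]\label{thm:main}
Assume (L).
\begin{enumerate}
\item[(i)] Under (S$_1$), SGD has weak order $1$. More precisely, for $G\in\Gcal^2$,
\[
\E G(X_{\lfloor t/h\rfloor})-\E G(Z_t)=O(h).
\]
The same holds for SH.
\item[(ii)] Under (S$_2$), let $w$ solve the linear equation
\begin{equation}\label{eq:w}
w'(t)=b'(x(t))\,w(t)+(\kappa-c)(x(t)),\qquad w(0)=0 .
\end{equation}
Then, for $G\in\Gcal^4$,
\begin{equation}\label{eq:main}
\E G(Y_n)-\E G(Z_{t_n})=h\,\langle\nabla G(x_n),w(t_n)\rangle+O(h^2).
\end{equation}
In particular, SH has weak order $2$ if and only if $c=\kappa$ on $\Gamma$.
\end{enumerate}
\end{theorem}

\subsection{Proof of the theorem}

Besides the formulas of Taylor and It\^o and Gronwall's inequality, we use three textbook bounds, valid for every $q\ge2$.
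\begin{enumerate}
\item[(a)] A sum of $n$ independent, centered, uniformly bounded random vectors has $L^q$ norm at most $C\sqrt n$ (Marcinkiewicz--Zygmund).
\item[(b)] For progressively measurable $H$, $\|\int_0^tH_s\,dW_s\|_q\le C\sup_{s\le T}\|H_s\|_q$ (Burkholder--Davis--Gundy).
\item[(c)] If the coefficients of an SDE are bounded by $K(1+|y|)$, every weak solution starting at $x_0$ is bounded in $L^q$ on $[0,T]$, by a constant depending only on $K,T,q,d,x_0$ \cite[Problem 5.3.15]{ks}.
\end{enumerate}

We first check that all the processes stay near the flow.

\begin{lemma}\label{lem:near}
For every $q\ge2$, the norms $\|X_n-x_n\|_q$, $\|Y_n-x_n\|_q$ and $\|Z_t-x(t)\|_q$ are $O(\sqrt h)$.
\end{lemma}

\noindent{\bf Proof:} We have
\begin{equation}\label{eq:lip}
|b_k(y)-b_k(z)|\le C|y-z|\qquad(z\in\Gamma,\ y\in\R^d),
\end{equation}
by smoothness if $|y-z|\le r$ and by (L) otherwise. Let $\delta_n$ be $X_n-x_n$ or $Y_n-x_n$. Step $n$ evaluates $b_{\gamma_n}$ within distance $C(|\delta_n|+h)$ of $x_n$, and $x_{n+1}=x_n+hb(x_n)+O(h^2)$. Hence, by \eqref{eq:lip},
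\[
\delta_{n+1}-\delta_n=h\,(b_{\gamma_n}-b)(x_n)+O(h|\delta_n|+h^2).
\]
The points $x_n$ are deterministic, so we can sum and apply (a):
\[
\|\delta_n\|_q\le C\sqrt h+Ch\sum_{j<n}\|\delta_j\|_q .
\]
In the integral form of \eqref{eq:sde}, the terms containing $c$ and $\Vcal$ are $O(\sqrt h)$ in $L^q$, by (L), (b) and (c). So \eqref{eq:lip} also gives
\[
\|Z_t-x(t)\|_q\le C\sqrt h+C\int_0^t\|Z_s-x(s)\|_q\,ds .
\]
Gronwall's inequality finishes both cases. \qed

\medskip
The next lemma is the whole passage from local to global error.

\begin{lemma}\label{lem:close}
Assume (S$_p$). Let $U_n$ and $\bar U_n$ be two of the sequences $X_n$, $Y_n$, $Z_{t_n}$, $x_n$, and let $w_n$ be deterministic vectors with $w_0=0$. Put
\[
\varepsilon_n(g)=\E g(U_n)-\E g(\bar U_n)-h\langle\nabla g(x_n),w_n\rangle .
\]
Suppose that, for each $\psi\in C_c^\infty(\Ucal)$,
\begin{equation}\label{eq:rec}
\varepsilon_{n+1}(\psi)=\varepsilon_n(\psi)+h\,\varepsilon_n(D\psi)+O(h^{p+1}).
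\end{equation}
Then $\varepsilon_n(G)=O(h^p)$ for each $G\in\Gcal^{2p}$.
\end{lemma}

\noindent{\bf Proof:} Consider the finitely many truncated monomials $\psi_\alpha(y)=\chi(y)y^\alpha$ with $|\alpha|<2p$, and let $e_n=\max_\alpha|\varepsilon_n(\psi_\alpha)|$.

Given $g\in\Gcal^{2p}$, let $P_n$ be its Taylor polynomial of degree $2p-1$ at $x_n$. Since $\Gamma$ is compact, the coefficients of $P_n$ in the basis $(y^\alpha)$ are bounded, so $|\varepsilon_n(\chi P_n)|\le Ce_n$. The remainder $R_n=g-\chi P_n$ satisfies $\nabla R_n(x_n)=0$ and, for some $q\ge2p$,
\[
|R_n(y)|\le C\big(|y-x_n|^{2p}+|y-x_n|^q\big).
\]
This follows from Taylor's formula if $|y-x_n|\le r$ and from polynomial growth otherwise. By lemma \ref{lem:near}, $\varepsilon_n(R_n)=O(h^p)$, and therefore
\begin{equation}\label{eq:close}
|\varepsilon_n(g)|\le C(e_n+h^p).
\end{equation}
Using \eqref{eq:close} for the functions $g=D\psi_\alpha\in\Gcal^{2p}$ in \eqref{eq:rec}, we get
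\[
e_{n+1}\le(1+Ch)e_n+Ch^{p+1},\qquad e_0=0 .
\]
Thus $e_n=O(h^p)$. Now take $g=G$ in \eqref{eq:close}. \qed

\medskip
It remains to expand one step. For a vector field $a$, set
\[
B_a\psi=\langle a,\nabla\psi\rangle+\tfrac12\tr(\Vcal\nabla^2\psi),
\qquad Q_a=\tfrac12D^2+B_a .
\]

\begin{lemma}\label{lem:step}
Let $\psi\in C_c^\infty(\Ucal)$. Under (S$_1$), each of the sequences $U_n=X_n$, $Y_n$, $Z_{t_n}$, $x_n$ satisfies
\begin{equation}\label{eq:one}
\E\psi(U_{n+1})=\E(\psi+hD\psi)(U_n)+O(h^2).
\end{equation}
Under (S$_2$),
\begin{align}
\E\psi(Y_{n+1})&=\E(\psi+hD\psi+h^2Q_\kappa\psi)(Y_n)+O(h^3),\label{eq:twoY}\\
\E\psi(Z_{t_{n+1}})&=\E(\psi+hD\psi+h^2Q_c\psi)(Z_{t_n})+O(h^3).\label{eq:twoZ}
\end{align}
\end{lemma}

\noindent{\bf Proof:} For $x_n$, \eqref{eq:one} is Taylor's formula in time.

\emph{The schemes.} By (L), $1+|U_{n+1}|\le(1+Ch)(1+|U_n|)$, so the iterates are bounded and the steps are $O(h)$. Fix a compact neighborhood $K\subset\Ucal$ of the support of $\psi$. On the event $U_n\notin K$, all terms containing $\psi$ vanish for small $h$. If $U_n=y\in K$ and $\gamma_n=k$, the step equals $hb_k(y)$ for SGD and $hb_k(y)+\frac{h^2}2b_k'(y)b_k(y)+O(h^3)$ for SH. Hence
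\begin{align*}
\psi(X_{n+1})&=(\psi+hD_k\psi)(X_n)+O(h^2),\\
\psi(Y_{n+1})&=\big(\psi+hD_k\psi+\tfrac{h^2}2D_k^2\psi\big)(Y_n)+O(h^3).
\end{align*}
As $\gamma_n$ is independent of $U_n$, averaging over $k$ gives \eqref{eq:one}. The fields $v_k=b_k-b$ sum to zero and have symmetric Jacobians, so that $v_k'v_k=\frac12\nabla|v_k|^2$. Since $\tr\Vcal=\frac1N\sum_k|v_k|^2$,
\begin{align}
\frac1N\sum_kD_k^2\psi-D^2\psi&=\frac1N\sum_k(D_k-D)^2\psi\nonumber\\
&=\frac1N\sum_k\big(\langle v_k'v_k,\nabla\psi\rangle+\langle v_k,\nabla^2\psi\,v_k\rangle\big)=2B_\kappa\psi .\label{eq:var}
\end{align}
This proves \eqref{eq:twoY}.

\emph{The diffusion.} Write $m_g(s)=\E g(Z_{t_n+s})$ for $0\le s\le h$. For $g\in C_c^2(\Ucal)$ the integrands in It\^o's formula are bounded, and
\begin{equation}\label{eq:ito}
m_g(s)-m_g(0)=\int_0^s\big(m_{Dg}+h\,m_{B_cg}\big)(u)\,du=O(h).
\end{equation}
In particular $m_{D\psi}(s)=m_{D\psi}(0)+O(h)$. Inserting this in \eqref{eq:ito} for $g=\psi$ gives \eqref{eq:one}. Under (S$_2$), \eqref{eq:ito} also applies to $B_c\psi$ and $D^2\psi$, whence
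\[
m_{B_c\psi}(s)=m_{B_c\psi}(0)+O(h),\qquad
m_{D\psi}(s)=m_{D\psi}(0)+s\,m_{D^2\psi}(0)+O(h^2).
\]
Inserting these in \eqref{eq:ito} for $g=\psi$ gives \eqref{eq:twoZ}. \qed

\medskip
We can now prove the two parts of theorem \ref{thm:main}.

\medskip
\noindent{\bf Proof of (i):} By \eqref{eq:one}, lemma \ref{lem:close} applies with $p=1$, $\bar U_n=x_n$ and $w_n=0$. So for $U_n=X_n$, $Y_n$, $Z_{t_n}$,
\begin{equation}\label{eq:flow}
\E g(U_n)=g(x_n)+O(h)\qquad(g\in\Gcal^2).
\end{equation}
This is (i) at the times $t_n$. For the other times, split $G=\chi G+(1-\chi)G$. By \eqref{eq:ito}, $\E(\chi G)(Z_t)$ varies by $O(h)$ during a step. The second part is bounded by $C|y-x(t)|^q$ for some $q\ge2$, so its mean at $Z_t$ is $O(h)$ by lemma \ref{lem:near}. \qed

\medskip
\noindent{\bf Proof of (ii):} Let $\Delta_n(g)=\E g(Y_n)-\E g(Z_{t_n})$ and $\psi\in C_c^\infty(\Ucal)$. Since $Q_\kappa\psi$ and $Q_c\psi$ belong to $\Gcal^2$, \eqref{eq:flow} lets us evaluate the $h^2$ terms of \eqref{eq:twoY} and \eqref{eq:twoZ} at $x_n$. Subtracting,
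\[
\Delta_{n+1}(\psi)=\Delta_n(\psi)+h\Delta_n(D\psi)+h^2\langle\kappa-c,\nabla\psi\rangle(x_n)+O(h^3).
\]
Next let $\theta_g(t)=\langle\nabla g(x(t)),w(t)\rangle$. The function $\theta_\psi$ is $C^2$, and \eqref{eq:w} gives $\theta_\psi'(t)=\theta_{D\psi}(t)+\langle\kappa-c,\nabla\psi\rangle(x(t))$. Therefore
\[
h\theta_\psi(t_{n+1})=h\theta_\psi(t_n)+h^2\theta_{D\psi}(t_n)+h^2\langle\kappa-c,\nabla\psi\rangle(x_n)+O(h^3).
\]
The difference of these two relations is \eqref{eq:rec} with $p=2$ and $w_n=w(t_n)$. Lemma \ref{lem:close} yields \eqref{eq:main}.

If $c=\kappa$ on $\Gamma$, then $w=0$ and the order is $2$. Conversely, suppose the order is $2$. Taking $G$ linear and $h=t/n\to0$ in \eqref{eq:main} shows that $w(t)=0$ for every $t$, and \eqref{eq:w} gives $c=\kappa$ on $\Gamma$. \qed

\begin{remark}
Under (L) and (S$_2$), part (ii) has the following consequences.
\begin{enumerate}
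\item For the equation of \cite{at}, SH has weak order $2$ exactly when $\nabla\tr\Vcal$ vanishes along the gradient flow. This includes every problem with constant covariance. In all other cases the order is exactly $1$.
\item The choice $c=\chi\kappa$ is always admissible and gives order $2$. If $\Ucal=\R^d$ and the gradients are Lipschitz, one may take $c=\kappa$, that is,
\[
dZ_t=-\nabla\Big(f-\frac h4\tr\Vcal\Big)(Z_t)\,dt+\big(h\Vcal(Z_t)\big)^{1/2}dW_t .
\]
\item By \eqref{eq:var}, this last equation has the same generator as the Stratonovich equation $dZ_t=b(Z_t)\,dt+\sqrt{h/N}\sum_k(b_k-b)(Z_t)\circ dW^k_t$.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Counterexamples to the printed statement}

In all the examples $d=1$, $c=0$, the losses are Lipschitz and $G$ has polynomial growth, as \cite[Theorem 1]{at} requires. The SDE is read in the It\^o sense, in agreement with the generator used in that paper.

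\medskip
\noindent{\bf Order two fails for smooth data.} Let $\varphi\in C_c^\infty(\R)$ equal $y^2/2$ on $[-3,3]$. Take $N=2$, $f_1=\varphi$, $f_2=-\varphi$, $x_0=1$, $G(y)=y$ and $h=1/n$. Then $b=0$ and $\Vcal$ is bounded, so $Z$ is a martingale and $\E Z_1=1$. By induction, $|Y_j|$ and $|\tilde Y_j|$ are at most $e^{jh}<3$ for $1\le j\le n$, and $Y_{j+1}=(1\pm h+h^2/2)Y_j$ for $j<n$, with independent fair signs. Thus
\[
\E Y_n-\E Z_1=(1+h^2/2)^n-1\ge h/2 .
\]
This agrees with \eqref{eq:main}, since $\kappa(1)=1/2$ and $w(t)=t/2$.

The faulty step in \cite{at} is the computation of the mean SH increment. Its $h^2$ coefficient is
\[
\frac1{2N}\sum_k\nabla^2f_k\,\nabla f_k=\frac12\nabla^2f\,\nabla f+\kappa .
\]
The term $\kappa$, which arises because both stages use the same sample, is missing there.

\medskip
\noindent{\bf The test function needs some regularity.} Take $N=2$, $f_1(y)=y$, $f_2(y)=-y$, $x_0=0$, $h=1/n$, and let $G$ be the indicator of the rationals. Then $X_n=Y_n$ is rational, while $Z_1=\sqrt h\,W_1$. The error of both schemes equals $1$.

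\medskip
\noindent{\bf The losses need some regularity near $\Gamma$.} Take $N=1$, so that $\Vcal=0$, with $x_0=0$, $G(y)=y$ and $f(y)=-y-\max(y-1,0)$. Thus $b=1$ on $(-\infty,1]$, $b=2$ on $(1,\infty)$ and $Z_3=5$. For $n=3m+1$ and $h=3/n$ we find $Y_m=1-h/3$, then $Y_{m+1}=1+7h/6$, and finally $Y_n=5-h/6$.

\medskip
\noindent{\bf Order two concerns grid times.} For $N=1$, $f(y)=-y$ and $G(y)=y$, the error $Z_t-Y_{\lfloor t/h\rfloor}$ equals $h/2$ whenever $t/h$ is half an odd integer.

\subsection{Discussion}

The argument of \cite{at} quotes the SGD result from \cite{lte17}, and for SH it combines Milstein's theorem, a semigroup expansion and a characteristic function. None of these is used above. Nor do we ask for more smoothness than that argument does: it works with test functions having six derivatives, and the remainder of its expansion contains the third power of the generator, hence four derivatives of the gradients.

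The order two proof of \cite{fll} bounds the $C^6$ norm of every iterate of the transition operator applied to $G$, and then needs expansions that are uniform over this family. It assumes that the losses and the test function are bounded, together with seven and six derivatives respectively. Reaching the growth allowed in \cite{at} would take an additional weighted or localization argument. In our proof, the elementary lemma \ref{lem:near} both handles the growth and makes the derivative bounds unnecessary. The expansions of lemma \ref{lem:step} are used for finitely many fixed functions, and $\Vcal^{1/2}$ is never differentiated. There is one cost: at order two we use four derivatives of $G$ near $\Gamma$, where the longer method of \cite{lte19} uses three, on all of $\R^d$.

To sum up, for data that are smooth near the gradient flow, the order one claim follows from comparing means, and the order two question is settled by comparing moments up to degree three. SH is of second order for the SDE whose loss is $f-\frac h4\tr\Vcal$ near the flow. For the original SDE it is of second order precisely when this correction has zero gradient along the flow.

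\end{document}
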